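\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1 --- #2.}\ }

\begin{document}
\title{The Continuous-time Limit of Q-learning\\ in High-frequency Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what $\eps$-greedy Q-learning, started from optimistic values, learns when a market maker quotes at high frequency. Let $\Delta$ be the time between quotes and $\beta$ the step size. As $\Delta,\beta\to0$, the algorithm has a phase transition in the number $\theta=\eps\beta/\Delta$: it learns the optimal value if and only if $\theta\to0$. When $\theta$ has a positive limit, the iterates converge to the solution of a differential equation whose Hamiltonian is not that of the control problem. When $\theta\to\infty$, the market maker quotes uniformly at random, whatever her competitor does. The value she learns when alone is that of a trader who uses all quotes at once and can reject every unfavorable event. We also show that the best-tuned sample complexity at a fixed accuracy has exact order $\Delta^{-1}+\eps\Delta^{-2}$. For $\eps\le\Delta$, unmodified Q-learning attains the optimal statistical rate up to logarithms, in a calendar time that does not depend on the frequency. The results hold for a general class of controlled Markov chains.
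\end{abstract}

\section{Introduction}

A market maker earns the spread between her quotes and bears the risk of the inventory that the fills leave her with. Since Ho and Stoll (1981) and Avellaneda and Stoikov (2008), her problem has been treated as one of stochastic control in continuous time. If the order flow is unknown, she may use reinforcement learning (RL) in place of the Hamilton--Jacobi--Bellman (HJB) equation. She must then choose a time increment $\Delta$ between decisions.

Zheng and Ding (2024) asked how this choice affects learning. For a finite market making model they bounded the discretization error by $O(\Delta)$. Using Even-Dar and Mansour (2003), they also bounded the sample complexity of $\eps$-greedy Q-learning with polynomial step sizes. That bound is a power of $1/\Delta$ whose exponent grows with the numbers of price and inventory levels, and it worsens as exploration decreases. They concluded that error must be traded against complexity, and asked for a tight description of the effect of the frequency.

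The same difficulty is well known in RL. Baird (1994) and Tallec et al.\ (2019) observed that optimal action values in a state differ only by $O(\Delta)$, and Tallec et al.\ concluded that Q-learning does not exist in continuous time. Later work has therefore developed other algorithms (see, e.g., Jia and Zhou (2023), Wiltzer et al.\ (2024), Yao et al.\ (2026) and Blanchet et al.\ (2026)). The observation concerns the fixed point of Q-learning. It does not say what the iterates do.

We find the continuous-time limit of the iterates, and of the actions they select, for a constant step size $\beta$. The mechanism is as follows. An exploratory quote is almost never filled, so it carries almost no information. Its update nevertheless moves the explored entry of the table a fraction $\beta$ of the way to the best entry. Exploration therefore erases differences between actions at a rate of order
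\[
\theta:=\eps\beta/\Delta
\]
per unit of calendar time, while the market creates such differences at a rate of order one.

For every positive limit of $\theta$, we prove convergence to a differential equation with an effective Hamiltonian, which we compute explicitly in two cases. In this regime the value is permanently overestimated and no quote is ever abandoned, even if $\eps\to0$. For small $\theta$ we prove a finite-sample guarantee that is uniform in $\Delta$. Together these results give the exact dependence of the sample complexity on $\Delta$ and $\eps$. In a two-player game with $\theta\to\infty$, a Q-learner spreads her quotes uniformly, like the zero-intelligence traders of Gode and Sunder (1993).

Several other lines of work are close to ours. The sharp worst-case bounds for Q-learning (Li et al.\ (2024), Peng (2026)) concern synchronous sampling or a fixed behavior policy. They grow like the fourth power of the effective horizon, which is of order $1/\Delta$ here. Maximization bias goes back to Thrun and Schwartz (1993). Zhang et al.\ (2024) and Wang (2026) describe it in a fixed model, where it is a vanishing correction. In our scaling it has order one and changes the limit equation. Banchio and Mantegazza (2022) study fluid limits of $\eps$-greedy learners in a fixed game, including the sliding of tied entries. Sliding also occurs in our limit, but individual rewards survive there as jumps. Even-Dar and Mansour (2001) showed that very large initial values can replace exploration, whereas our initial values stay bounded. Our proofs use the occupation measure method of Kurtz (1992) and exponential drift bounds in the style of Hajek (1982).

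Section \ref{s:model} states the model. Section \ref{s:limit} gives the continuous-time limit, and Section \ref{s:cplx} the sample complexity. Section \ref{s:game} treats two competing market makers, and Section \ref{s:concl} concludes. The Appendix contains the proofs.

\section{High-frequency Market Making}\label{s:model}

\paragraph{The market.}
In the model of Zheng and Ding (2024), the state consists of a mid-price $X\in\{k\delta_P/2:1\le k\le 2N_P-1\}$ and an inventory $Y\in\{-N_Y,\dots,N_Y\}$. An action is a pair of quotes $p^b<X<p^a$ in $\{0,\delta_P,\dots,N_P\delta_P\}$, with one side withdrawn at an inventory bound. A quote at distance $d$ from $X$ is filled at rate $\alpha e^{-\kappa d}$ and pays $d$ less a transaction cost. The mid-price moves to its neighbors at positive rates that may depend on the action, and a move pays $Y$ times the price change. Inventory costs $\phi Y^2$ per unit of time, and the discount rate is $\gamma>0$.

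\paragraph{Events and the value function.}
We use only the following structure. The state space $\mathcal S$ is finite, and state $s$ has $K_s<\infty$ actions and a running cost $\psi(s)$. There are finitely many events $e$. Under the pair $(s,a)$, event $e$ occurs at rate $\lambda_e(s,a)\ge0$, pays $r_e(s,a)$, and moves the state to $s_e=s_e(s,a)$. For $v\in\mathbb R^{\mathcal S}$ put
\[
b(s,v):=\psi(s)+\gamma v(s),\qquad J_e(s,a,v):=r_e(s,a)+v(s_e)-v(s),
\]
\[
h(s,a,v):=-b(s,v)+\sum_e\lambda_e(s,a)J_e(s,a,v).
\]
The optimal value $V^*$ is the unique solution of the HJB equation $\max_a h(s,a,V^*)=0$. Action $a$ loses value at rate $\ell(s,a):=-h(s,a,V^*)\ge0$, and it is optimal if $\ell(s,a)=0$.

\begin{assumption}\label{a:irr}
The transitions $s\to s'$ that have positive rate under every action at $s$ form a strongly connected graph on $\mathcal S$.
\end{assumption}

\begin{assumption}\label{a:prof}
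(i) $b(s,V^*)>0$ for all $s$. (ii) Some state $s_0$ has an optimal action $a^*$, another action $a\ne a^*$ and an event $e$ with $\lambda_e(s_0,a)>0$ and $J_e(s_0,a,V^*)>0$.
\end{assumption}

The market making model satisfies Assumption \ref{a:irr}. It satisfies Assumption \ref{a:prof}(i) whenever market making is profitable, that is, $V^*>0$. If $N_P\ge3$, then (ii) follows from (i). Indeed, by (i) an optimal action at $(X,Y)=(3\delta_P/2,0)$ has an event with $\lambda_eJ_e>0$, and we may change the quote on a side that this event does not involve.

\paragraph{The discrete-time model.}
In a step of length $\Delta$ at most one event occurs, and $e$ has probability $\lambda_e^\Delta(s,a)\Delta$, where $\lambda_e^\Delta=\lambda_e+O(\Delta)$. The reward $R_n$ is $-\psi(S_n)\Delta$ plus the payment of the event, and the discount factor is $e^{-\gamma\Delta}$. This covers the discretization of Zheng and Ding (2024) with conditionally independent fills and price moves: simultaneous occurrences are additional events with $\lambda_e=0$.

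\section{Q-learning and Its Continuous-time Limit}\label{s:limit}

\subsection{The algorithm}

Fix $C_0>\max_sV^*(s)$ and let $Q_0\equiv C_0$. Let $\beta\in(0,1]$, $\eps\in[0,1]$ and $V_n(s):=\max_aQ_n(s,a)$. With probability $\eps$ the action $A_n$ is uniform, and otherwise it is uniform among the maximizers of $Q_n(S_n,\cdot)$. Only the visited entry changes:
\[
Q_{n+1}(S_n,A_n)=(1-\beta)Q_n(S_n,A_n)+\beta\bigl(R_n+e^{-\gamma\Delta}V_n(S_{n+1})\bigr).
\]
The values move on the slow time scale $\tau=n\beta\Delta$. We write $n(\tau):=\lfloor\tau/(\beta\Delta)\rfloor$, and $\|\cdot\|$ denotes the maximum norm. This section studies the regime
\begin{equation}\label{regime}
\Delta\to0,\qquad\beta\to0,\qquad\eps\to\bar\eps\in[0,1],\qquad\theta=\eps\beta/\Delta\to\bar\theta\in(0,\infty].
\end{equation}

\subsection{The effective Hamiltonian}

Fix a state $s$ and a vector $v$ with $b=b(s,v)>0$, and write $K=K_s$. The row $Q_n(s,\cdot)/\beta$ will be described by a process $z(t)\in\mathbb R^K$, which we call the \emph{fast system}. Its \emph{gaps} are $g_a:=\max z-z_a$, and its \emph{leaders} are the actions with $g_a=0$. If $\bar\theta<\infty$, then between jumps
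\begin{equation}\label{fast}
\dot z_a=\frac{\bar\theta}{K}\,g_a-b\,w_a,\qquad
w_a:=\frac{\bar\eps}{K}+(1-\bar\eps)\frac{1\{a\text{ is a leader}\}}{\text{number of leaders}}.
\end{equation}
For each event $e$, the coordinate $z_a$ jumps by $J_e(s,a,v)$ at rate $w_a\lambda_e(s,a)$. If $\bar\theta=\infty$, we use these jumps with $w_a=1/K$. All coordinates are then raised to $\max z$ at the start and after each jump, and they decrease at speed $b/K$ between jumps. Define
\[
H(s,v):=\lim_{t\to\infty}\frac1tE\max z(t),\qquad
\mu(a|s,v):=\lim_{t\to\infty}\frac1tE\int_0^tw_a .
\]
Lemma \ref{l:fast} shows that these limits exist. Let $\rho(\cdot|v)$ be the stationary law of the continuous-time state process under the randomized policy $\mu(\cdot|\cdot,v)$. It is unique and positive by Assumption \ref{a:irr}.

\subsection{Convergence as $\Delta\to0$}

\begin{thm}\label{t:limit}
Suppose that Assumptions \ref{a:irr} and \ref{a:prof}(i) and the scaling \eqref{regime} hold. The equation
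\begin{equation}\label{ode}
\frac{d}{d\tau}v_\tau(s)=\rho(s|v_\tau)\,H(s,v_\tau),\qquad s\in\mathcal S,
\end{equation}
has a unique solution with $v_0\equiv C_0$. It is global and bounded, and $v_\tau\ge V^*$. Moreover:

(i) In probability, uniformly for $\tau$ in compact sets,
\[
V_{n(\tau)}\to v_\tau,\qquad
\beta\Delta\sum_{n<n(\tau)}1\{S_n=s,A_n=a\}\to\int_0^\tau\rho(s|v_u)\mu(a|s,v_u)\,du .
\]

(ii) We have $\inf_{\tau\ge0}\mu(a|s,v_\tau)>0$ for every $(s,a)$. If Assumption \ref{a:prof}(ii) also holds, then $\inf_{\tau\ge0}\|v_\tau-V^*\|>0$.
\end{thm}

In two cases the equation that replaces the HJB equation is explicit.

\begin{thm}\label{t:explicit}
In the setting of Theorem \ref{t:limit}, suppose that $\bar\theta=\infty$ or $\bar\eps=1$. Then $\mu(a|s,v)=1/K_s$, and $v_\tau$ converges exponentially fast to the unique solution of the following equation.

(i) If $\bar\theta=\infty$, then for every $\bar\eps\in[0,1]$ the equation is
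\begin{equation}\label{lastlook}
\gamma v(s)+\psi(s)=\sum_a\sum_e\lambda_e(s,a)\,J_e(s,a,v)^+ ,
\end{equation}
where the positive part is omitted at states with a single action.

(ii) If $\bar\eps=1$ and $\bar\theta<\infty$, the equation is
\begin{equation}\label{shot}
\gamma v(s)+\psi(s)=E\max_a\sum_e\widehat\lambda_e(s,a)\,J_e(s,a,v).
\end{equation}
Here $\widehat\lambda_e(s,a):=\bar\theta\sum_ie^{-\bar\theta T_i}$, where $(T_i)$ is a Poisson process of rate $\lambda_e(s,a)$ on $(0,\infty)$, independently for each $(a,e)$.
\end{thm}

In \eqref{shot} each rate is replaced by a noisy estimate, with mean $\lambda_e$ and variance $\bar\theta\lambda_e/2$, and the maximum is taken inside the expectation. In \eqref{lastlook} the maximum over actions has become a sum. This is the HJB equation of a trader who receives the events of all her actions at once, and who may reject each event after seeing it.

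For example, take one state, $\psi=0$, and $K$ quotes with margins $r_a>0$ and fill rates $\lambda_a>0$. The optimal value is $\max_a\lambda_ar_a/\gamma$. For $\bar\theta=\infty$ the learned value is $\sum_a\lambda_ar_a/\gamma$, while the quotes actually posted are worth $\sum_a\lambda_ar_a/(K\gamma)$. The market maker's estimate is exactly $K$ times what she earns.

\section{Sample Complexity}\label{s:cplx}

\subsection{Q-learning for small $\theta$}

All optimal action values at $s$ tend to $V^*(s)$ as $\Delta\to0$. We therefore measure the error by $\|Q-V^*\|:=\max_{s,a}|Q(s,a)-V^*(s)|$, which includes the discretization error. A small error does not by itself identify good actions, so we also bound the loss of the actions played. Constants in this section depend only on the model and on $C_0$.

\begin{thm}\label{t:upper}
Under Assumption \ref{a:irr} there is a constant $C$ with the following property. Let $0<\eta\le1/2$, $\Delta\le\eta/C$ and $\beta+\theta\le\eta^2/C$, and put $\tau_0:=C\log(1/\eta)$.

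(i) For every $\tau\ge\tau_0$,
\[
P\Bigl(\max_{n(\tau_0)\le n\le n(\tau)}\|Q_n-V^*\|>\eta\Bigr)\le\frac{C\tau}{\eta}\exp\Bigl(-\frac{\eta^2}{C\beta}\Bigr).
\]

(ii) For $n\ge n(\tau_0)$, let $\delta:=P(\max_{n\le i\le2n}\|Q_i-V^*\|>\eta)$. Then
\[
\frac1n\sum_{i=n}^{2n-1}E\,\ell(S_i,A_i)\le C(\eta+\eps+\delta).
\]
\end{thm}

Theorems \ref{t:limit} and \ref{t:upper} establish the phase transition. Under Assumptions \ref{a:irr} and \ref{a:prof}, let $\Delta,\beta\to0$ and then $\tau\to\infty$. Then $V_{n(\tau)}\to V^*$ in probability \emph{if and only if} $\eps\beta/\Delta\to0$.

\subsection{The tradeoff between frequency and sample complexity}

Let $N(\eta,\Delta,\eps)$ be the least $n$ such that, for some step size $\beta\in(0,1]$,
\begin{equation}\label{success}
P\Bigl(\max_{n\le i\le2n}\|Q_i-V^*\|\le\eta\Bigr)\ge1-\eta .
\end{equation}

\begin{thm}\label{t:cplx}
Under Assumptions \ref{a:irr} and \ref{a:prof} there is a constant $C$ such that, for all $0<\eta\le1/C$, $\Delta\le\eta/C$ and $\eps\in[0,1]$,
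\[
\frac1C\Bigl(\frac1\Delta+\frac{\eps}{\Delta^2}\Bigr)\le N(\eta,\Delta,\eps)\le
\frac{C\log^2(1/\eta)}{\eta^2}\Bigl(\frac1\Delta+\frac{\eps}{\Delta^2}\Bigr).
\]
If some state has exactly two actions and both are optimal, the lower bound holds with $1/(C\eta^2)$ in place of $1/C$.
\end{thm}

The dependence on $\Delta$ and $\eps$ is thus exact for each model that satisfies the assumptions. The dependence on $\eta$ is exact in the worst case, up to logarithms.

At fixed accuracy, the calendar time $N\Delta$ has order $1+\eps/\Delta$. With $\eps$ held fixed, learning time eventually grows in proportion to the quoting frequency. With $\eps\le\Delta$, it is $O(\eta^{-2}\log^2(1/\eta))$ for every $\Delta\le\eta/C$. No algorithm improves on the order $\eta^{-2}$ in general. To see this, take one state and one action with unit rewards at rate $\lambda$, so that $V^*=\lambda/\gamma$. The rates $1$ and $1+3\gamma\eta$ give laws with Kullback--Leibler divergence $O(n\Delta\eta^2)$ after $n$ steps, so they cannot be distinguished sooner. In practice, one should hold fixed the number of exploratory quotes per unit of time, and not their proportion.

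\section{Two-player General-sum Setting}\label{s:game}

In the game of Zheng and Ding (2024, Section 5), the state is the mid-price and there is no running cost. The two market makers quote simultaneously, and each is paid for her own fills. The fill rates and the rates of price moves are positive functions of the state and both actions. We keep the restriction $p^b<X<p^a$ and suppose that the transaction cost is less than $\delta_P/2$.

Let the first market maker run the algorithm of Section \ref{s:limit} on her own actions and rewards, with private randomization and any $C_0>0$. The second may use any history-dependent strategy, which may vary with $\Delta$.

\begin{thm}\label{t:game}
Suppose that $\Delta,\beta\to0$ and $\theta\to\infty$. Fix $0\le\tau<\tau'$, a state $s$ and an action $a$ of the first market maker. Among the steps in $[n(\tau),n(\tau'))$ spent in $s$, the proportion at which she plays $a$ tends to $1/K_s$ in probability.
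\end{thm}

If both players are such learners, the theorem applies to each. Their quote frequencies then depend on the price grid alone, and not on costs, demand or competition. For instance, the equilibrium computed by Zheng and Ding (2024, Section 6.2) always uses the widest quotes. In the states of that example that offer a choice, each independent learner deviates from it half of the time.

\section{Conclusion and Discussion}\label{s:concl}

Q-learning has a continuous-time limit, and the number $\eps\beta/\Delta$ decides whether this limit solves the control problem. For controlled Markov chains with optimistic initial values, the slowdown at high frequency is caused by exploring at every step with a fixed probability. It disappears when exploration is scaled with the time increment.

Some questions remain. For $\bar\eps<1$ and $\bar\theta<\infty$ we have not shown that \eqref{ode} converges to a rest point. We have treated only constant $\beta$ and $\eps$. Theorem \ref{t:game} describes each player's own quote frequencies, and leaves open their joint law and the outcome of the game for small $\theta$.

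\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Avellaneda, M. and Stoikov, S. (2008). High-frequency trading in a limit order book. \emph{Quantitative Finance} 8.

Baird, L. (1994). Reinforcement learning in continuous time: advantage updating. \emph{IEEE ICNN}.

Banchio, M. and Mantegazza, G. (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Blanchet, J., Hao, L. and Xu, R. (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

Even-Dar, E. and Mansour, Y. (2001). Convergence of optimistic and incremental Q-learning. \emph{NIPS} 14.

Even-Dar, E. and Mansour, Y. (2003). Learning rates for Q-learning. \emph{JMLR} 5.

Gode, D. and Sunder, S. (1993). Allocative efficiency of markets with zero-intelligence traders. \emph{Journal of Political Economy} 101.

Hairer, M. and Mattingly, J. (2011). Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}.

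Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability} 14.

Ho, T. and Stoll, H. (1981). Optimal dealer pricing under transactions and return uncertainty. \emph{Journal of Financial Economics} 9.

Jia, Y. and Zhou, X. Y. (2023). q-learning in continuous time. \emph{JMLR} 24.

Kurtz, T. (1992). Averaging for martingale problems and stochastic approximation. \emph{Applied Stochastic Analysis}, Springer.

Li, G., Cai, C., Chen, Y., Wei, Y. and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research} 72.

Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

Tallec, C., Blier, L. and Ollivier, Y. (2019). Making deep Q-learning methods robust to time discretization. \emph{ICML}.

Thrun, S. and Schwartz, A. (1993). Issues in using function approximation for reinforcement learning. \emph{Connectionist Models Summer School}.

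Wang, S. (2026). Understanding the asymptotic transience of Q-learning via distributional expansion. arXiv:2611.14926.

Wiltzer, H., Bellemare, M., Meger, D., Shafto, P. and Jhaveri, Y. (2024). Action gaps and advantages in continuous-time distributional reinforcement learning. \emph{NeurIPS}.

Yao, C., Zhang, Y. P., Yang, L. and Zhu, Y. (2026). A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915.

Zhang, Y., Huo, D., Chen, Y. and Xie, Q. (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. \emph{ACM SIGMETRICS}.

Zheng, Y. and Ding, Z. (2024). Reinforcement learning in high-frequency market making. arXiv:2407.21025.
\par}

\appendix

\section{Proofs of Theorems \ref{t:limit} and \ref{t:explicit}}

\subsection{General estimates for the algorithm}\label{s:gen}

The positive constants $c,C$ may change from line to line. They depend on the model and on explicitly fixed bounds, but not on $\Delta,\beta,\eps,\eta$. We take $\Delta$ small and write $K=K_s$. Let $\F_n$ be the history just before $A_n$ is drawn, and let $w_n(a):=P(A_n=a|\F_n)$. The maximizers always have total probability at least $1/K$.

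Fix $\Lambda>\max_{s,a}\sum_e\lambda_e(s,a)$. We generate events as follows. After $A_n$ is drawn, a clock \emph{rings} with probability $\Lambda\Delta$, independently of the past and of $A_n$. At a ring, $e$ occurs with probability $\lambda_e^\Delta(S_n,A_n)/\Lambda$. In all other cases no event occurs. Let $I_n$ indicate a ring at step $n$. A \emph{cycle} runs from the step after one ring through the next ring, so all its actions are taken in one state.

Put
\[
g_n(s,a):=\frac{V_n(s)-Q_n(s,a)}{\beta},\qquad G_n:=\beta g_n(S_n,A_n),\qquad
D_n(v):=R_n+e^{-\gamma\Delta}v(S_{n+1})-v(S_n),
\]
and $D_n:=D_n(V_n)$. The update adds $\beta(G_n+D_n)$ to the visited entry. Since $G_n=0$ for a maximizer,
\begin{equation}\label{G}
E[1\{A_n=a\}G_n\,|\,\F_n]=\theta\Delta\,g_n(S_n,a)/K_{S_n}.
\end{equation}
Adding $\beta G_n$ moves the entry toward $V_n(S_n)$ without passing it. Hence $\|V_{n+1}-V_n\|\le\beta|D_n|$ and $\|Q_{n+1}\|\le\|Q_n\|+\beta|D_n|$. Also $|D_n|\le C(1+\|V_n\|)(\Delta+I_n)$. Gronwall's inequality gives
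\begin{equation}\label{gron}
\max\{\|V_n-V_0\|,\ \|Q_n\|-\|Q_0\|\}\le(1+\|Q_0\|)\Bigl(e^{C\beta\sum_{i<n}(\Delta+I_i)}-1\Bigr).
\end{equation}
Let $v$ be bounded and $\F_n$-measurable. Given $\F_n$ and $A_n$, the variable $D_n(v)$ is bounded, has mean $\Delta(h(S_n,A_n,v)+O(\Delta))$ and has second moment $O(\Delta)$. Thus, for $0\le\zeta\le1$,
\begin{equation}\label{mgf}
E[e^{\pm\zeta D_n(v)}\,|\,\F_n,A_n]\le1+\zeta\Delta\bigl(\pm h(S_n,A_n,v)+C(\zeta+\Delta)\bigr).
\end{equation}

\begin{lem}\label{l:bar}
Let $\Phi_n\ge0$ and $\chi_n\in\{0,1\}$ be adapted, let $\sigma$ be a stopping time, and let $q\in[0,1)$ and $p\ge0$. Suppose that $E[\Phi_{n+1}|\F_n]\le(1-q\chi_n)\Phi_n+p$ on $\{n<\sigma\}$. Then for integers $m,k\ge0$ and $x>0$,
\[
P\Bigl(\Phi_n\ge x\text{ and }\sum_{i<n}\chi_i\ge k\text{ for some }n\le m\wedge\sigma\Bigm|\F_0\Bigr)\le\frac{e^{-qk}\Phi_0+mp}{x}.
\]
\end{lem}
\begin{proof}
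The process $(1-q)^{(k-\sum_{i<n}\chi_i)^+}\Phi_n+(m-n)p$, stopped at $m\wedge\sigma$, is a nonnegative supermartingale. Apply the maximal inequality.
\end{proof}

\begin{lem}\label{l:vis}
There is $\rho_0>0$ such that, given any history, every state is occupied during at least $\rho_0m$ of the next $m$ steps with probability at least $1-Ce^{-cm\Delta}$.
\end{lem}
\begin{proof}
Fix $s$ and use blocks of $2\lceil1/\Delta\rceil$ steps. At the start of a block, choose a simple path to $s$ in the graph of Assumption \ref{a:irr}. Whatever the actions, with conditional probability at least $c$ the rings in the first half follow exactly this path and the second half has no ring. Apply Azuma's inequality to the number of such blocks.
\end{proof}

From now on, $\iota:=\gamma/(4\gamma+6\Lambda)$.

\begin{lem}\label{l:low}
Let $\underline v\le C_0$ and actions $a_s$ satisfy $h(s,a_s,\underline v)\ge0$ for all $s$. Let $\sigma$ be a stopping time before which $\|Q_n\|$ is at most a fixed constant. If $\eta\le1$ and $\Delta\le c\eta$, then
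\[
P\bigl(Q_n(s,a_s)<\underline v(s)-\eta\text{ for some }s\text{ and }n\le n(\tau)\wedge\sigma\bigr)\le C(1+\tau)e^{-c\eta^2/\beta}.
\]
\end{lem}
\begin{proof}
Let $U_n(s):=Q_n(s,a_s)\le V_n(s)$, and stop also when $U_n\ge\underline v-\eta$ first fails. An update of $(s,a_s)$ adds at least $\beta D_n(U_n)$ to $U_n(s)$. Fix $s$ and put $t_n:=U_n(s)-\underline v(s)+(1-\iota)\eta$. Before stopping,
\[
h(s,a_s,U_n)\ge\gamma\bigl((1-\iota)\eta-t_n\bigr)-\Lambda(\iota\eta+t_n)\ge\gamma\eta/2-(\gamma+\Lambda)t_n .
\]
Take $\zeta=c\eta$ and $\Phi_n:=e^{-\zeta t_n/\beta}$. By \eqref{mgf} and $xe^{-x}\le1$,
\[
E[\Phi_{n+1}|\F_n]\le\Phi_n\bigl(1+\zeta\Delta(\gamma+\Lambda)t_n^+\bigr)\le\Phi_n+(\gamma+\Lambda)\beta\Delta .
\]
We have $\Phi_0\le1$, while a failure at $s$ forces $\Phi_n\ge e^{\iota\zeta\eta/\beta}$. Use Lemma \ref{l:bar} with $q=k=0$ and sum over $s$.
\end{proof}

\subsection{The fast system}

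In this subsection $v$ ranges over a compact set on which $b>0$. Constants may depend on this set and on $(\bar\eps,\bar\theta)$.

Let $\bar\theta<\infty$. Equation \eqref{fast} is solved by keeping the leaders tied until another coordinate joins them. So $w$ changes at most $K-1$ times between jumps. Call $z$ a \emph{relaxed solution} if it satisfies \eqref{fast} almost everywhere with $w_a=\bar\eps/K+(1-\bar\eps)p_a$, where $p(t)$ is any probability vector supported on the leaders. Let $\bar z$ be the mean of the coordinates and $\hat z_a:=z_a-\bar z$. Then
\begin{equation}\label{center}
\frac{d\hat z_a}{dt}=-\frac{\bar\theta}K\hat z_a-b\Bigl(w_a-\frac1K\Bigr),\qquad
\frac{d\bar z}{dt}=\frac{\bar\theta\max\hat z-b}{K}.
\end{equation}
Two relaxed solutions, with parameters $b$ and $b'$, satisfy $\langle p-p',\hat z-\hat z'\rangle\ge0$. In the Euclidean norm this gives
\begin{equation}\label{contr}
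|\hat z(t)-\hat z'(t)|\le e^{-\bar\theta t/K}|\hat z(0)-\hat z'(0)|+C|b-b'|.
\end{equation}
By \eqref{center} and \eqref{contr}, the starting point determines a relaxed solution. Since $b>0$, it also determines $w$ almost everywhere.

For any $\bar\theta$, generate the jumps with a Poisson clock of rate $\Lambda$. At a ring, draw an action from $w$ and then an event with probabilities $\lambda_e/\Lambda$. Let $P_v$ be the transition kernel of the gap vector just after successive rings. For $\bar\theta=\infty$ we record the gaps before the coordinates are raised. For a cycle that starts with gaps $g$, let $m_v(g)$ be the expected increment of $\max z$, and let $p_v(a|g)$ be the probability that $a$ is drawn at the ring.

\begin{lem}\label{l:fast}
The functions $m_v(g)$, $p_v(a|g)$ and $P_vF(g)$, for bounded Lipschitz $F$, are bounded and Lipschitz in $(v,g)$. The kernel $P_v$ has a unique invariant law $\nu_v$. This law has finite mean, and
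\begin{equation}\label{Hnu}
H(s,v)=\Lambda\int m_v\,d\nu_v,\qquad\mu(a|s,v)=\int p_v(a|\cdot)\,d\nu_v .
\end{equation}
As functions of $v$, both have modulus of continuity $Cx\log(1/x)$ for small $x$.
\end{lem}
\begin{proof}
For $\bar\theta=\infty$ the outcome of a cycle does not depend on $g$, and the claims are immediate. Let $\bar\theta<\infty$ and $r:=\Lambda/(\Lambda+\bar\theta/K)<1$.

\step{1}{Coupling of one cycle}
Consider two cycles, and put $d:=|\hat z(0)-\hat z'(0)|$ and $x:=\|v-v'\|$. Along the two flows, the half-line splits into at most $2K$ intervals on which $w$ and $w'$ are both constant. On each interval, multiply the difference of the first equations in \eqref{center} by $e^{-\Lambda t}$, integrate by parts and use \eqref{contr}. This yields
\[
\int_0^\infty e^{-\Lambda t}|w-w'|\,dt\le C(d+x).
\]
So we may use the same ring time, and the same action and event except with probability $C(d+x)$. On the event that they agree, the new distance has expectation at most $rd+Cx$. By \eqref{center}, the increments of the two maxima along the flows differ by at most $C(1+t)(d+x)$ at time $t$. The jumps are bounded, and $\max z$ moves at speed at most $b$. This proves the first claim.

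\step{2}{Ergodicity}
We show that the invariant law exists, is unique, and satisfies
\begin{equation}\label{erg}
\Bigl|P_v^kF(g)-\int F\,d\nu_v\Bigr|\le C(1+\|g\|)e^{-ck}
\end{equation}
whenever $|F|$ and the Lipschitz constant of $F$ are at most one. If $\bar\eps=1$, then $w$ is constant. The coupling with $v=v'$ then never fails and contracts by the factor $r$, which proves the claim.

Let $\bar\eps<1$. Until it vanishes, $\|g\|$ decreases at speed at least $(\bar\theta\|g\|+b(1-\bar\eps))/K$. The expected norm after a cycle is therefore at most $r\|g\|+C$. Also, all gaps close before the ring with probability at least $e^{-C\|g\|}$, so $P_v(g,\cdot)\ge e^{-C\|g\|}P_v(0,\cdot)$. Harris' theorem (Hairer and Mattingly (2011)) states that such a drift bound, with a minorization on each sublevel set, gives a unique invariant law and \eqref{erg}. The constants depend only on those in the two bounds. The drift bound also holds for $\bar\eps=1$, and it gives the finite mean.

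The first $k$ cycles last $k/\Lambda+O(\sqrt k)$ in $L^2$. Averaging \eqref{erg} over them gives \eqref{Hnu}.

\step{3}{Regularity}
Start the chains for $v$ and $v'$ at $g=0$ and iterate the coupling. On the event that it has not failed, the distance has expectation at most $Cx/(1-r)$. So the coupling fails within $k$ cycles with probability at most $Ckx$. By \eqref{erg}, the integrals in \eqref{Hnu} for $v$ and $v'$ differ by at most $Ckx+Ce^{-ck}$. Take $k$ of order $\log(1/x)$.
\end{proof}

\subsection{Convergence of one cycle}

\begin{lem}\label{l:cycle}
Under \eqref{regime}, let a cycle of the algorithm start in state $s$ with values tending to $v$, where $b(s,v)>0$, and with gaps at $s$ tending to $g$. Consider the action and the event at the ring, the final gaps at $s$, and the increment of $V(s)/\beta$. Their joint law converges to the corresponding law for the fast system, and the increment is bounded in $L^2$.
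\end{lem}
\begin{proof}
The ring time is independent of the evolution before it. We therefore first run the algorithm with no rings. Let $z_i:=(Q_i(s,\cdot)-V_0(s))/\beta$. Step $i$ adds $G_i-\Delta b_i$ to the coordinate $A_i$, where $b_i:=\psi(s)+\Delta^{-1}(1-e^{-\gamma\Delta})V_i(s)$. The maximum decreases by an amount in $[0,\Delta b_i]$. Hence $b_i$ stays positive and bounded, which gives the $L^2$ bound. On a fixed interval $i\Delta\le T$, the gaps are bounded and $b_i\to b$ uniformly. Let $W_a(t):=\Delta\sum_{i<t/\Delta}w_i(a)$. We claim that $z_{\lfloor t/\Delta\rfloor}$ and $W_a(t)$ converge in probability to $z(t)$ and $\int_0^tw_a$ for each $t>0$.

\step{1}{The case $\bar\theta<\infty$}
By \eqref{G}, coordinate $a$ has conditional mean increment $\Delta(\theta g_i(s,a)/K-b_iw_i(a))$. The martingale part has total variance at most $CT(\beta\theta+\Delta)\to0$. So the paths of $(z,W)$ are tight, with Lipschitz limits. Near any time at which a limit has $g_a>0$, we eventually have $w_i(a)=\eps/K$. Every limit is therefore a relaxed solution, and uniqueness gives the claim.

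\step{2}{The case $\bar\theta=\infty$}
We have $\sum_a\hat z_{i,a}\,g_i(s,a)=-|\hat z_i|^2$ and $\sum_aw_i(a)\hat z_{i,a}=(1-\eps)\max\hat z_i\ge0$. For small $\beta$ it follows that
\[
E[|\hat z_{i+1}|^2|\F_i]\le\Bigl(1-\frac{2\eps\beta}K+C\eps\beta^2\Bigr)|\hat z_i|^2+C\Delta^2
\le\Bigl(1-\frac{\theta\Delta}{K}\Bigr)|\hat z_i|^2+C\Delta^2 .
\]
Thus $E|\hat z_i|^2\le Ce^{-\theta i\Delta/K}+C\Delta/\theta$. Fix $t_0>0$. By \eqref{G},
\[
E\sum_{t_0\le i\Delta\le T}G_i\le CT\bigl(\theta e^{-\theta t_0/(2K)}+\sqrt{\theta\Delta}\bigr)\to0,
\]
because $\theta\Delta=\eps\beta\to0$. So the increment of coordinate $a$ over $[t_0,t]$ is $-b(W_a(t)-W_a(t_0))+o_P(1)$. The gaps vanish in probability at both ends, so these increments agree for all $a$ up to $o_P(1)$. Hence $W_a(t)-W_a(t_0)\to(t-t_0)/K$. Before $t_0$, both $W$ and $\max z$ move by at most $Ct_0$. Letting $t_0\to0$ proves the claim.

\step{3}{The ring}
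The ring comes at step $i$ with probability $\Lambda\Delta(1-\Lambda\Delta)^i$. For bounded Lipschitz $F$, the claim gives
\[
E\sum_i\Lambda\Delta(1-\Lambda\Delta)^i\sum_aw_i(a)F(z_i,a)\to\int_0^\infty\Lambda e^{-\Lambda t}\sum_aw_a(t)F(z(t),a)\,dt .
\]
The event probabilities tend to $\lambda_e/\Lambda$. The increment $G+D$ at the ring tends to $J_e(s,a,v)$ if $e$ occurs, and to $0$ if no event occurs.
\end{proof}

By a subsequence argument and Lemma \ref{l:fast}, the corresponding expectations converge uniformly over compact sets of $(v,g)$ on which $b>0$.

\subsection{Averaging}

\begin{lem}\label{l:avg}
Assume \eqref{regime}, and allow a random initial table and state. Suppose that for fixed $B,\tau_1>0$, with probability tending to one, $\|Q_n\|\le B$ and $\min_sb(s,V_n)\ge1/B$ for all $n\le n(\tau_1)$. Then $V_{n(\cdot)}$ is tight on $[0,\tau_1]$, and each weak limit $v$ solves \eqref{ode}. The action counts converge jointly to the integrals in Theorem \ref{t:limit}(i).
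\end{lem}
\begin{proof}
In moment estimates we discard the steps and cycles that start after the hypothesis fails. With probability tending to one, this changes nothing.

\step{1}{Tightness}
The bound $\|V_{n+1}-V_n\|\le C\beta(\Delta+I_n)$ gives tightness of the values, with Lipschitz limits. Summing all updates gives $\beta E\sum_{n<n(\tau_1)}G_n\le C$. Since $\theta$ is bounded below, \eqref{G} yields
\[
\beta\Delta\,E\sum_{n<n(\tau_1)}\|g_n(S_n,\cdot)\|\le C.
\]
A ring is independent of $\F_n$ and increases the gaps by at most $C$. So the norms of the final gaps of the cycles have expected sum at most $C/\beta$. The final gaps of a cycle in $s$ are the initial gaps of the next cycle in $s$.

Let $s_k$ and $g^k$ be the state and the initial gaps of cycle $k$. For $\tau_2<\tau_1$, the random measures
\[
\frac\beta\Lambda\sum_{k\le\Lambda\tau_2/\beta}\delta_{(\beta k/\Lambda,\,s_k,\,g^k)}
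\]
are therefore tight, since the first cycles in each state have total mass $O(\beta)$. Cycle $k$ starts at slow time $\beta k/\Lambda+o_P(1)$, uniformly in $k$. Pass to a joint limit with $v$, and write the limiting measure as $d\tau\,\rho_\tau(s)\,\nu_{\tau,s}(dg)$.

\step{2}{Identification}
Let $X_k$ be determined by cycle $k$ and have bounded conditional second moment. Replacing each $X_k$ by its conditional mean at the start of the cycle changes the partial sums of $\beta\sum X_k$ by $O_P(\sqrt\beta)$. For the variables below, Lemma \ref{l:cycle} and tightness allow us to replace this mean by the one for the fast system.

First let $X_k=1\{s_k=s\}(F(\text{final gaps})-F(g^k))$, with $F$ in a countable determining family of bounded Lipschitz functions. The sum telescopes. Hence $\nu_{\tau,s}$ is invariant for $P_{v_\tau}$, for almost every $\tau$ with $\rho_\tau(s)>0$. By Lemma \ref{l:fast} it equals $\nu_{v_\tau}$.

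Next let $X_k=1\{s_{k+1}=s\}-1\{s_k=s\}$. This sum also telescopes. By \eqref{Hnu}, $\rho_\tau$ is stationary under $\mu(\cdot|\cdot,v_\tau)$, so $\rho_\tau=\rho(\cdot|v_\tau)$.

Taking $X_k$ to be the increment of $V(s)/\beta$ now gives \eqref{ode}. Finally, let $X_k$ indicate that the ring finds the pair $(s,a)$. This gives the limit of the action counts, because $\beta\sum_n1\{S_n=s,A_n=a\}(\Delta-I_n/\Lambda)$ is a martingale with variance $O(\beta)$. Let $\tau_2\uparrow\tau_1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:limit}}

\step{1}{Convergence}
Fix $\tau_1$. By \eqref{gron} and the law of large numbers, the table is bounded by a constant up to $n(\tau_1)$ with probability tending to one. Lemma \ref{l:low} with $\underline v=V^*$ then gives $V_n\ge V^*-o_P(1)$ on this range. By Assumption \ref{a:prof}(i), Lemma \ref{l:avg} applies. Each limit solves \eqref{ode} and satisfies $v_\tau\ge V^*$.

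The stationary law $\rho$ is a smooth function of $\mu$. By Lemma \ref{l:fast}, the right side of \eqref{ode} thus has local modulus $Cx\log(1/x)$. Osgood's criterion gives uniqueness. This proves global existence and (i).

\step{2}{Boundedness and positivity of $\mu$}
Between jumps, $\max z$ decreases at speed at least $b/K$. At a state where $v$ is largest we have $J_e\le r_e$, so $H(s,v)\le-b(s,v)/K+C$. Hence $v_\tau$ stays in a compact subset of $\{v\ge V^*\}$. On this set $\mu$ is continuous. It is also positive. This is clear if $\bar\eps>0$ or $\bar\theta=\infty$. Otherwise it holds because all gaps close before the ring with positive probability. The first claim of (ii) follows.

\step{3}{Strict overestimation}
We show that
\begin{equation}\label{strict}
H(s,V^*)\ge0\ \text{ for all }s,\qquad H(s_0,V^*)>0.
\end{equation}
If $\bar\theta=\infty$, the definition of the fast system shows that $KH(s,v)$ is the right side of \eqref{lastlook} minus $b(s,v)$. At $v=V^*$, an optimal action alone contributes at least $b$ to that sum. Assumption \ref{a:prof}(ii) supplies a further positive term at $s_0$.

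Let $\bar\theta<\infty$, and start from $\nu_v$. The gaps have finite mean, so every coordinate has the same expected increment over a cycle as $\max z$. If $\xi$ is the length of the cycle, then for each action $a'$,
\[
H(s,v)=\mu(a'|s,v)\,h(s,a',v)+\frac{\bar\theta\Lambda}{K}E\int_0^\xi g_{a'}(t)\,dt .
\]
Taking $v=V^*$ and $a'$ optimal gives the first inequality. The flow is continuous, so for the second it suffices to show that $\nu_{V^*}(g_{a^*}>0)>0$ at $s_0$. Let $a$ and $e$ be as in Assumption \ref{a:prof}(ii). If $\bar\eps<1$, then with positive probability a cycle closes all gaps and ends with $(a,e)$, after which $g_{a^*}>0$. If $\bar\eps=1$, enough occurrences of $(a,e)$ in quick succession have the same effect from any starting point. This proves \eqref{strict}.

By continuity, $\sum_s\rho(s|v)H(s,v)>0$ near $V^*$. Since $v_\tau\ge V^*$, this sum is the derivative of the $\ell^1$ distance from $v_\tau$ to $V^*$. That distance starts positive and increases whenever it is small, so it is bounded away from zero. \qed

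\subsection{Proof of Theorem \ref{t:explicit}}

In both cases $w_a=1/K$. Let $F(s,v)$ be the right side of \eqref{lastlook} or \eqref{shot}. We claim that $KH=F-b$. This was noted above for $\bar\theta=\infty$.

For $\bar\eps=1$ and $\bar\theta<\infty$, let $u$ have the same initial value and jumps as $z$, with $\dot u_a=-(\bar\theta u_a+b)/K$. Then $z_a-u_a$ does not depend on $a$, and it has derivative $\bar\theta\max u/K$. The $u_a$ are independent. Solving their linear equations and rescaling time by $K$ shows that the stationary law of $\bar\theta u_a$ is that of $-b+\sum_e\widehat\lambda_eJ_e$. Therefore $KH=E\max_a\bar\theta u_a=F-b$.

The function $F(s,\cdot)$ is Lipschitz on $\mathbb R^{\mathcal S}$, nondecreasing in $v(s')$ for $s'\ne s$, and unchanged when a constant is added to $v$. For small $t>0$, the map $v\mapsto v+t(F-b)$ is thus monotone and multiplies constant shifts by $1-t\gamma$. It is a contraction, with a unique fixed point $v_\infty$. Where $v-v_\infty$ attains a positive maximum, $KH(s,v)\le-\gamma(v-v_\infty)(s)$. The reverse inequality holds at a negative minimum. Since $\rho$ is constant and positive, $\|v_\tau-v_\infty\|$ decays exponentially. \qed

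\section{Proof of Theorem \ref{t:upper}}

Let $u_0:=\max(1,\|Q_0-V^*\|)$. Let $\sigma$ be the first time at which some $Q_n(s,a)-V^*(s)$ leaves $[-3\eta,2u_0]$. Steps 1 and 2 are stopped at $\sigma\wedge n(\tau)$, so \eqref{mgf} applies.

\step{1}{Lower bounds on the entries}
By Lemma \ref{l:low}, we have $V_n\ge V^*-\eta$ throughout, except with probability $C\tau e^{-c\eta^2/\beta}$. Stop also if this fails. Fix $(s,a)$, let $\zeta=c\eta$, and put
\[
\Phi_n:=\exp\bigl(-\zeta[Q_n(s,a)-V^*(s)+2\eta]/\beta\bigr).
\]
An update of $(s,a)$ multiplies $\Phi_n$ by a factor with conditional mean at most $e^{-\zeta G_n}(1+C\zeta\Delta)$. If $\Phi_n\ge1$, then $G_n\ge\eta$, and this mean is at most one. Hence $E[\Phi_{n+1}|\F_n]\le\Phi_n+C\eta\Delta$. By Lemma \ref{l:bar}, the entry falls below $V^*(s)-3\eta$ with probability at most
\[
(1+C\tau\eta/\beta)e^{-c\eta^2/\beta}\le C\tau\eta^{-1}e^{-c\eta^2/(2\beta)}.
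\]

\step{2}{Upper bounds on the values}
Consider an epoch of $m=\lceil C_1/(\beta\Delta)\rceil$ steps that starts with $V\le V^*+u$, where $\eta\le u\le u_0$. Stop it when $V\le V^*+(1+\iota)u$ first fails. Fix $s$, let $\zeta=cu$, and put
\[
x_a:=\exp\bigl(\zeta[Q_n(s,a)-V^*(s)-(1-2\iota)u]/\beta\bigr),\qquad\Phi_n:=\sum_ax_a .
\]
Write $x_*:=\max_ax_a=e^{-\zeta t/\beta}$, where $t:=V^*(s)+(1-2\iota)u-V_n(s)$. Before stopping, every action satisfies
\[
h(s,a,V_n)\le-\gamma\bigl((1-2\iota)u-t\bigr)+\Lambda(3\iota u+t)=-\gamma u/2+(\gamma+\Lambda)t .
\]
Put $q_0:=\gamma\zeta u\Delta/4$. By \eqref{mgf}, when $S_n=s$,
\[
E[e^{\zeta D_n}|\F_n,A_n]\le1-q_0+\zeta\Delta(\gamma+\Lambda)t^+ .
\]
Playing $a$ replaces $x_a$ by $x_a^{1-\beta}x_*^\beta e^{\zeta D_n}\le(x_a+\beta(x_*-x_a))e^{\zeta D_n}$. The maximizers have probability at least $1/K$, and the other actions at most $\eps$. So, when $S_n=s$,
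\[
E[\Phi_{n+1}|\F_n]-\Phi_n\le\Bigl(\eps\beta-\frac{q_0}{K}\Bigr)x_*+(\gamma+\Lambda)\beta\Delta
\le-\frac{q_0}{2K^2}\Phi_n+(\gamma+\Lambda)\beta\Delta .
\]
The last inequality uses $\eps\beta=\theta\Delta$ and the hypothesis $\theta\le\eta^2/C$.

Let $L:=e^{\iota\zeta u/\beta}$. The epoch starts with $\Phi\le KL^2$. We use Lemma \ref{l:bar} twice, with $\chi_n=1\{S_n=s\}$ and $q=q_0/(2K^2)$. The choice $k=0$, $x=L^3$ shows that $V(s)$ crosses $V^*(s)+(1+\iota)u$ with probability at most $C/L$. Next take $k=\lfloor\rho_0m\rfloor$ and $x=L$, and fix $C_1$ so large that $e^{-qk}\le L^{-2}$. Together with Lemma \ref{l:vis}, this shows the following. Except with probability $Ce^{-c\eta^2/\beta}$, we have $V\le V^*+(1+\iota)u$ during the epoch, and $V\le V^*+(1-\iota)u$ at its end if it is completed.

Start with $u=u_0$, and replace $u$ by $\max(\eta,(1-\iota)u)$ after each epoch. We reach $u=\eta$ after $O(\log(1/\eta))$ epochs, and there are $O(\tau)$ epochs in all. Outside the exceptional events of Steps 1 and 2, we have $\sigma>n(\tau)$, and the error is at most $3\eta$ from $n(\tau_0)$ on. Replacing $\eta$ by $\eta/3$ proves (i).

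\step{3}{Two estimates on a window}
This step uses only $\Delta,\beta\le C\eta$ and $\beta T\ge c$, where $T:=n\Delta$. Let $\sigma'$ be the first $i\ge n$ with $\|Q_i-V^*\|>\eta$. Write $\sum'$ for the expectation of a sum over the steps $n\le i<2n\wedge\sigma'$ with $S_i=s$. On $\{\sigma'>n\}$, all entries are within $C\eta$ of $V^*$ from time $n$ through time $\sigma'$. Sum the updates of $(s,a)$, and use $h(s,a,V_i)=-\ell(s,a)+O(\eta)$ and $1/\beta\le CT$. We obtain
\begin{equation}\label{W}
{\sum}'1\{A_i=a\}G_i\le(C\eta+\ell(s,a))\,T .
\end{equation}
Let $a^*$ be optimal at $s$, let $a\ne a^*$, and put $Z_i:=(Q_i(s,a)-Q_i(s,a^*))/\beta$. On the same range $|Z_i|\le C\eta/\beta\le C\eta T$. At the steps counted by $\sum'$, \eqref{G} gives
\begin{equation}\label{Z}
E[Z_{i+1}-Z_i|\F_i]=\Delta\bigl(-\theta Z_i/K-w_i(a)\ell(s,a)+O(\eta)\bigr).
\end{equation}

\step{4}{The loss}
Let $f\ge0$ vanish on $(-\infty,-1/\eta]$ and have derivative $f'(x)=\min(1,(1+\eta x)^+)$. Then $-xf'(x)\le1/\eta$ and $f''\le\eta$. Also $w_i(a)(1-f'(Z_i))\le\eps$, because $a$ is not a maximizer when $Z_i<0$. Since $G_i\le2\eta$, \eqref{W} gives $\sum'(Z_{i+1}-Z_i)^2\le CT$. Finally, $\beta\le\eta^2$ gives $f(Z_n)\le C\eta T$ on $\{\sigma'>n\}$. Taylor's formula and \eqref{Z} now yield
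\[
\Delta{\sum}'w_i(a)\ell(s,a)\le CT(\eta+\theta/\eta+\eps)\le CT(\eta+\eps).
\]
Sum over $(s,a)$. The steps from $\sigma'$ on add at most $C\delta$ to the average loss. This proves (ii). \qed

\section{Proof of Theorem \ref{t:cplx}}

Since $\beta+\theta=\beta(1+\eps/\Delta)$, we have
\begin{equation}\label{id}
\frac1{\beta\Delta}=\frac1{\beta+\theta}\Bigl(\frac1\Delta+\frac\eps{\Delta^2}\Bigr).
\end{equation}
For the upper bound, choose $\beta$ so that $\beta+\theta=c\eta^2/\log(1/\eta)$, and apply Theorem \ref{t:upper}(i) with $n=n(\tau_0)$ and $\tau=2\tau_0$. For the lower bounds, let $(n,\beta)$ satisfy \eqref{success} with $\eta$ small, and put $T:=n\Delta$.

\step{1}{Prove $\beta T\ge c$}
Since $C_0>\max V^*$, we have $\|V_n-V_0\|\ge c$ with probability at least $1/2$. By \eqref{gron}, $\beta\sum_{i<n}(\Delta+I_i)\ge c$ on this event. This variable has mean $(1+\Lambda)\beta T$, which proves the claim. In particular $T\ge c_1$ for a constant $c_1>0$. By \eqref{id}, it remains to prove $\beta+\theta\le C$ in general, and $\beta+\theta\le C\eta^2$ in the tied case.

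\step{2}{Prove $\beta\le C\eta$}
Consider the $j=\lfloor c_1/\Delta\rfloor$ steps that follow time $n$. With probability at least $c$ they contain no ring. With probability tending to one as $\Delta\to0$, a maximizer is played in at least $j/(2\max_sK_s)$ of them. For small $\eta$ and $\Delta$, both events therefore occur on some path in the event of \eqref{success}.

On this path the state is some fixed $s$, and $D_i\le-c\Delta$ by Assumption \ref{a:prof}(i). So $V_i(s)$ does not increase, and each updated entry is at most $V_i(s)-c\beta\Delta$. Take any stretch with $K$ plays of maximizers. Until $V(s)$ has dropped by $c\beta\Delta$, these plays use distinct actions, and once all actions are updated it has dropped by that amount. Over the $j$ steps, $V(s)$ thus drops by at least $c\beta$. The drop is at most $2\eta$, so $\beta\le C\eta$.

\step{3}{The general lower bound}
Suppose that $\theta$ is not bounded for all small $\eta$ and $\Delta$. Then there is a sequence satisfying \eqref{success} with $\eta,\Delta\to0$, $\theta\to\infty$ and $\eps$ convergent. By Step 2, $\beta\to0$. Restart the algorithm at step $n$. By Step 1, \eqref{success} and Assumption \ref{a:prof}(i), Lemma \ref{l:avg} applies on a slow time interval of fixed positive length. Its limit is the constant path $V^*$. Hence $H(\cdot,V^*)=0$, which contradicts \eqref{strict}.

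\step{4}{The tied case}
Let $a,a^*$ be the two actions at the tied state $s$. By Steps 1 and 2, the estimates \eqref{W} and \eqref{Z} apply, with $\ell=0$. Since $|Z_i|=g_i(s,a)+g_i(s,a^*)$, \eqref{G} and \eqref{W} give
\begin{equation}\label{absZ}
\theta\Delta{\sum}'|Z_i|\le C\eta T .
\end{equation}
Also $T\ge c/\eta$ is large. By Lemma \ref{l:vis} and \eqref{success}, $\Delta\sum'1\ge\rho_0T/2$.

Put $R:=\max(1,C_2\eta/(\beta+\theta))$ with $C_2$ large. If $\beta\ge\theta$, then $|Z_i|\le2\eta/\beta\le R/2$ before $\sigma'$. If $\beta<\theta$, apply Markov's inequality to \eqref{absZ}. In both cases
\[
\Delta{\sum}'1\{|Z_i|\le R/2\}\ge\rho_0T/4 .
\]
Let $f$ be the convex function with $f(0)=0$ and $f'(x)=\max(-1,\min(1,x/R))$. Both actions are optimal and $b(s,V^*)>0$, so each has an event with $\lambda_eJ_e(s,\cdot,V^*)>0$. Since $G_i\ge0$, at each counted step we have $|Z_{i+1}-Z_i|\ge c$ with conditional probability at least $c\Delta$. Convexity and \eqref{Z} give
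\[
E[f(Z_{i+1})-f(Z_i)|\F_i]\ge-\Delta(\theta|Z_i|+C\eta)+\frac{c\Delta}{R}1\{|Z_i|\le R/2\}.
\]
Sum this inequality, using $0\le f(Z)\le|Z|\le C\eta T$ and \eqref{absZ}. We get $1/R\le C\eta$. For small $\eta$ this forces $R>1$, and so $\beta+\theta\le C\eta^2$. \qed

\section{Proof of Theorem \ref{t:game}}

By passing to subsequences, we may assume that $\eps$ converges. Include the rival's action at step $n$ in $\F_n$. Moves are simultaneous and randomization is private, so $w_n$ is still the $\eps$-greedy law. Choose $\Lambda$ above the total event rate under every pair of actions. The estimates of Section \ref{s:gen} are conditional on $\F_n$, and they remain valid with the rates evaluated at the rival's current action.

All margins and fill rates are positive, and there are finitely many of them. A small constant $\underline v\in(0,C_0]$ therefore satisfies $h(s,a,\underline v)\ge0$ against every action of the rival. By \eqref{gron} and Lemma \ref{l:low}, with probability tending to one the table is bounded and $V_n\ge\underline v/2$ up to $n(\tau'+1)$. Step 1 of Lemma \ref{l:avg} then shows that the empirical measures of the initial gaps of cycles are tight.

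Between rings, the learner's table evolves without reference to the rival. By Step 2 of Lemma \ref{l:cycle}, the conditional probability that she plays $a$ at the ring tends to $1/K_s$. The convergence is uniform over compact sets of initial gaps and of values with $b>0$. The martingale replacements in Step 2 of Lemma \ref{l:avg} give
\[
\beta\Delta\sum_{n(\tau)\le n<n(\tau')}1\{S_n=s\}\Bigl(1\{A_n=a\}-\frac1{K_s}\Bigr)\to0
\]
in probability. By Lemma \ref{l:vis}, $\beta\Delta$ times the number of visits to $s$ in this window is bounded below with probability tending to one. Dividing proves the theorem. \qed

\end{document}
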